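# Chasing Convex Functions with Black-Box Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit convex function chasing with untrusted advice. Christianson, Handina, and Wierman (2022) proved that their algorithm Interp is $(\mu+\epsilon)$-consistent and $\mathcal O(C/\epsilon^2)$-robust in every normed space. Here $\mu$ is the rectangular constant of the space and $C$ is the competitive ratio of a baseline algorithm. We give a short, self-contained proof of this theorem, for the same algorithm and with the same explicit constants. The main step projects the previous decision and the previous advice onto a single line. This reduces the central geometric estimate to the triangle inequality and one use of the definition of $\mu$.

## 1 Introduction

In convex function chasing (CFC), a player moves through a normed space while convex costs $f_1,f_2,\dots$ arrive one at a time. Having seen $f_t$, the player picks a point $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. We suppose that two suggestions are available in each round. One comes from an advice algorithm Adv, which has no guarantee. The other comes from an algorithm Rob with a worst-case guarantee. The player wants to compete with both.

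The main theorem of Christianson, Handina, and Wierman (2022), henceforth CHW, shows how to do this by staying on the segment between the two suggestions. In a Hilbert space, their algorithm Interp pays at most $\sqrt2+\epsilon$ times the cost of Adv and at most $\mathcal O(\epsilon^{-2})$ times the cost of Rob. In a general norm, the rectangular constant $\mu$ takes the place of $\sqrt2$. The hard part of their proof is a sequence of results about radial retractions, which leads us to ask: *how much geometry does the theorem need?*

### 1.1 Contributions

We prove the theorem in full (Theorem 3) from one standard fact: every line through the origin of a normed space is the range of a linear projection of norm one.

The central estimate bounds what Interp pays when the advice moves. CHW first prove an inequality for two points on a sphere, and then distinguish three positions of the new advice. One of these cases requires comparing $\mu$ with the Lipschitz constant $k$ of the radial retraction, and that comparison rests on a theorem of Thele (1974). Our Lemma 5 obtains the estimate from a single chain of inequalities. It needs neither the sphere inequality, the three cases, the comparison $k\le\mu$, nor Thele's theorem.

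A second estimate covers the movement of Rob. CHW prove it over four ranges of a radius, using a further lemma on nearest points of spheres. In Lemma 6 we observe that the auxiliary point from their last case handles everything that is needed at once.

The algorithm, the theorem, and the two potential functions are due to CHW. Their sphere inequality also uses a supporting functional, as our projection does. Our contribution is the shorter argument, which assumes none of their lemmas.

### 1.2 Related work

**Convex body and function chasing.** These problems originate with Friedman and Linial (1993). Argue et al. (2021) and Sellke (2020) obtained competitive ratios linear in the dimension. Their algorithms can serve as Rob.

**Online algorithms with black-box advice.** The language of consistency and robustness comes from Lykouris and Vassilvitskii (2018). Antoniadis et al. (2020) and Rutten et al. (2022) studied algorithms that switch between the advice and a baseline. To our knowledge, the only previous analysis of Interp is that of CHW.

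The closest later work is by Christianson, Shen, and Wierman (2023). Their algorithm DART for metrical task systems has ratio $1+\epsilon$ against the advice and $2^{\mathcal O(1/\epsilon)}$ against the baseline. In dimension at least two, this trade-off with a fixed small $\epsilon$ already gives *some* algorithm meeting the asymptotic guarantee of Theorem 3. It does not give the theorem's statement about Interp or its explicit constants. Section 3.2 shows that this other route also has a short proof.

### 1.3 Notation

Throughout, $X\ne\{0\}$ is a real normed space of any dimension. We write $[u,v]$ for the segment joining $u$ and $v$, and $\theta_+=\max\{\theta,0\}$. For a sequence of numbers or vectors, $\Delta w_t=w_t-w_{t-1}$.

## 2 Preliminaries

An instance consists of a starting point $x_0\in X$ and convex functions $f_1,\dots,f_T:X\to[0,\infty]$. A *meta-algorithm* sees $f_t$ and the decisions $a_t$ of Adv and $s_t$ of Rob, and then chooses $x_t$. We set $a_0=s_0=x_0$. The meta-algorithm's cost through round $t$ is
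$$M_t=\sum_{i=1}^t\bigl(f_i(x_i)+\|\Delta x_i\|\bigr).$$
The costs $A_t$ of Adv and $S_t$ of Rob are defined in the same way and are assumed finite. Convex body chasing with feasible advice is the case in which each $f_t$ takes only the values $0$ and $\infty$.

### 2.1 Bicompetitive analysis

**Definition 1.** A meta-algorithm is **$(\alpha,\beta)$-bicompetitive** with respect to (Adv, Rob) if $M_T\le\alpha A_T$ and $M_T\le\beta S_T$ on every instance.

The first inequality is called *$\alpha$-consistency*. Suppose Rob is $C$-competitive on a class of instances, meaning that it pays at most $C$ times the offline optimum. Then the second inequality bounds $M_T$ by $\beta C$ times the optimum on that class, whatever the advice. This is called *$\beta C$-robustness*.

### 2.2 Two constants of a normed space

**Definition 2.** Write $u\perp v$ if $\|u\|\le\|u+\theta v\|$ for all $\theta\in\mathbb R$. The **rectangular constant** $\mu$ is the least number such that
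$$\|u\|+\|v\|\le\mu\|u+v\|\qquad\text{whenever }u\perp v.$$
For $r\ge0$, the **radial retraction** $\rho(v;r)$ is the point of $[0,v]$ with norm $\min\{r,\|v\|\}$. We write $k$ for the Lipschitz constant of $\rho(\cdot\,;1)$.

By scaling, $\rho(\cdot\,;r)$ is $k$-Lipschitz for every $r$. The definitions give $\mu,k\ge1$.

It is classical that $\mu\le3$ and $k\le2$ (Joly, 1969; Dunkl and Williams, 1964). In dimension at least two, $\mu\ge\sqrt2$, with equality in Hilbert spaces (Joly, 1969). We use these values only to evaluate the final bounds.

## 3 Hedging Between the Advice and a Robust Algorithm

### 3.1 Interp: a $(\mu+\epsilon,\mathcal O(\epsilon^{-2}))$-bicompetitive meta-algorithm

Algorithm 1 restates Interp in our notation. The point $s+\rho(a-s;r)$ is reached by walking a distance $r$ from $s$ toward $a$, stopping early at $a$. A hedging round therefore makes three moves: it updates the advice end of the segment, slides toward the robust end, and updates the robust end.

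> **Algorithm 1: Interp (CHW).** Parameters: $\gamma,\delta>0$ and $\epsilon=2\gamma+2\delta$.
>
> In round $t$, observe $f_t$, $a_t$ and $s_t$.
>
> If $S_t\ge\delta A_t$ (an *advice round*), set $x_t=a_t$.
>
> Otherwise (a *hedging round*), set
>
> 1. $y_t=s_{t-1}+\rho\bigl(a_t-s_{t-1};\ \|x_{t-1}-s_{t-1}\|\bigr)$,
> 2. $z_t=s_{t-1}+\rho\bigl(y_t-s_{t-1};\ (\|y_t-s_{t-1}\|-\gamma\Delta A_t)_+\bigr)$,
> 3. $x_t=s_t+\rho\bigl(a_t-s_t;\ \|z_t-s_{t-1}\|\bigr)$.

**Theorem 3 (CHW, Section 4.1).** *In every real normed space, Interp is*
$$\left(\mu+\epsilon,\ \ 1+\frac k\gamma+\frac{\mu+\epsilon+1+k/\gamma}{\delta}\right)\text{-bicompetitive}$$
*with respect to (Adv, Rob). For suitable $\gamma$ and $\delta$, this bound is $(\mu+\epsilon,\mathcal O(\epsilon^{-2}))$. Hence, if Rob is $C$-competitive for CFC or a subclass of it, then Interp is $(\mu+\epsilon)$-consistent and $\mathcal O(C\epsilon^{-2})$-robust there.*

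The proof is in Appendix A, and its main idea concerns step 1. For consistency we must bound the distance moved plus the distance that remains to the advice. This is the length of the path $x_{t-1}\to y_t\to a_t$.

We reroute this path through the projection of $x_{t-1}$ onto the line through $s_{t-1}$ and $a_t$. The second leg of the new path passes through $y_t$, so $y_t$ drops out of the estimate, and the radial retraction with it. What remains is one displacement across the line and one along it. The rectangular constant is defined to bound exactly such a sum.

### 3.2 Removing the geometry by changing the algorithm

This subsection is not needed for Theorem 3. If we are free to change the algorithm, even the projection can be avoided. Let $d_t=\|a_t-s_t\|$ and $\lambda_0=1$, and play $x_t=s_t+\lambda_t(a_t-s_t)$, where
$$\lambda_t=\begin{cases}1&\text{if }S_t\ge\delta A_t,\\ (\lambda_{t-1}-\gamma\Delta A_t/d_{t-1})_+&\text{otherwise.}\end{cases}$$
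The second expression is read as $0$ when $d_{t-1}=0$. This is CHW's second algorithm, BdInterp, with its two moves taken in the opposite order. DART uses a similar distance-adaptive weight, and the exponential trade-off below is due to Christianson, Shen, and Wierman (2023).

**Proposition 4.** *With $\epsilon=2\gamma+2\delta$, this rule is $\bigl(1+\epsilon,\ (2+\epsilon)(1+1/\delta)e^{1/\gamma}\bigr)$-bicompetitive with respect to (Adv, Rob).*

The proof is in Appendix B. Taking $\gamma=\delta=1/10$ gives consistency $1.4<\sqrt2$ and a large absolute constant as the ratio against Rob.

## 4 Conclusion

We have derived the guarantee for Interp, with its original constants, from two elementary estimates, one for each endpoint of a moving segment. Each of $\mu$ and $k$ enters once, directly through its definition, and no relation between them is needed.

## References

- A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.
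- C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *Journal of the ACM* 68, 2021.
- N. Christianson, T. Handina, and A. Wierman. Chasing convex bodies and functions with black-box advice. *COLT*, PMLR 178, 2022. arXiv:2206.11780.
- N. Christianson, J. Shen, and A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. *AISTATS*, PMLR 206:9377–9399, 2023.
- C. F. Dunkl and K. S. Williams. A simple norm inequality. *American Mathematical Monthly* 71:53–54, 1964.
- J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry* 9, 1993.
- J. L. Joly. Caractérisations d'espaces hilbertiens au moyen de la constante rectangle. *Journal of Approximation Theory* 2, 1969.
- T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
- D. Rutten, N. Christianson, D. Mukherjee, and A. Wierman. Smoothed online optimization with unreliable predictions. arXiv:2202.03519, 2022.
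- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.
- R. L. Thele. Some results on the radial projection in Banach spaces. *Proceedings of the AMS* 42:483–486, 1974.

## Appendix A. Proof of Theorem 3

### A.1 Geometric lemmas

In both lemmas, $x=s+\lambda(a-s)$ with $\lambda\in[0,1]$, and $r=\|x-s\|$. The first lemma moves the endpoint $a$ to an arbitrary point $a'$. The second moves $s$ to an arbitrary point $s'$.

**Lemma 5.** *If $y=s+\rho(a'-s;r)$, then*
$$\|x-y\|+\|y-a'\|\le\|x-a\|+\mu\|a-a'\|.$$

*Proof.* Translate so that $s=0$, and write $a'=\|a'\|e$ with $\|e\|=1$. By the Hahn–Banach theorem there is a linear functional $g$ with $\|g\|=g(e)=1$. Then $Pw=g(w)e$ is a projection of norm one onto $\mathbb Re$.

Any $u\in\mathbb Re$ and $v\in\ker P$ satisfy $u\perp v$, because $\|u\|=\|P(u+\theta v)\|\le\|u+\theta v\|$. In particular, $(Pa-a')\perp(a-Pa)$.

Moreover $y\in[Px,a']$. Indeed, either $y=a'$, or $y=re$ with $g(x)\le r<\|a'\|$. Therefore
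$$\begin{aligned}
\|x-y\|+\|y-a'\|
&\le\|x-Px\|+\|Px-a'\| &&\text{since }y\in[Px,a']\\
&\le\|a-Pa\|+\|Pa-a'\|+\|x-a\| &&\text{since }x=\lambda a\text{ and }\|P\|=1\\
&\le\mu\|a-a'\|+\|x-a\| &&\text{by the definition of }\mu.\qquad\blacksquare
\end{aligned}$$

**Lemma 6.** *If $x'=s'+\rho(a-s';r)$, then $\|x-x'\|\le\|s-s'\|$.*

*Proof.* Let $p=s'+\lambda(a-s')$, so that $\|x-p\|=(1-\lambda)\|s-s'\|$. Put $d=\|a-s'\|$. The points $p$ and $x'$ lie on $[s',a]$ at distances $\lambda d$ and $\min\{r,d\}$ from $s'$. Since $\lambda d\le d$ and $r=\lambda\|a-s\|$,
$$\|p-x'\|\le|\lambda d-r|\le\lambda\|s-s'\|.$$
Add the two bounds. $\blacksquare$

### A.2 Proof of the bicompetitive bound

Let $q_t=\|x_t-a_t\|$ and $r_t=\|x_t-s_t\|$. In every round $x_t\in[s_t,a_t]$, so convexity and nonnegativity give
$$f_t(x_t)\le f_t(a_t)+f_t(s_t).\tag{1}$$
In a hedging round, step 2 moves a distance at most $\gamma\Delta A_t$ and ends at a point $z_t\in[s_{t-1},a_t]$. Applying Lemma 6 to step 3, we get
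$$\|x_t-y_t\|\le\gamma\Delta A_t+\|\Delta s_t\|.\tag{2}$$
We now prove two invariants by induction. Both read $0\le0$ at $t=0$.

**Competitiveness with respect to Adv.** We claim that
$$M_t+q_t\le(\mu+2\gamma)A_t+2\min\{S_t,\delta A_t\}.\tag{3}$$
This implies $M_t\le(\mu+\epsilon)A_t$ for every $t$.

In an advice round, $q_t=0$ and $\Delta M_t\le\Delta A_t+q_{t-1}$. The left side of (3) thus grows by at most $\Delta A_t$, and the right side grows by at least that much.

In a hedging round, Lemma 5 applied to step 1, together with (2), gives
$$\begin{aligned}
\|\Delta x_t\|+q_t&\le\|x_{t-1}-y_t\|+\|y_t-a_t\|+2\|x_t-y_t\|\\
&\le q_{t-1}+\mu\|\Delta a_t\|+2\gamma\Delta A_t+2\|\Delta s_t\|.
\end{aligned}\tag{4}$$
Adding (1), we see that the left side of (3) grows by at most $(\mu+2\gamma)\Delta A_t+2\Delta S_t$. The right side grows by at least that much, because the minimum now equals $S_t$ and was previously at most $S_{t-1}$. $\blacksquare$

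**Competitiveness with respect to Rob.** Let $c=1+k/\gamma$, so that the ratio in the theorem is $R=c+(\mu+\epsilon+c)/\delta$. We claim that
$$M_t+c\,r_t\le R\,S_t.\tag{5}$$

In an advice round, $r_t=\|a_t-s_t\|\le A_t+S_t$ and $A_t\le S_t/\delta$. The bound against Adv then gives
$$M_t+c\,r_t\le(\mu+\epsilon+c)A_t+cS_t\le RS_t.$$

In a hedging round, since $R\ge1$, it suffices to show that
$$\Delta M_t\le\Delta S_t+c\,(r_{t-1}-r_t).$$
If $r_t=0$, then $x_t=s_t$, and this follows from the triangle inequality and $c\ge1$.

Suppose $r_t>0$. Steps 1–3 give $r_t\le(r_{t-1}-\gamma\Delta A_t)_+$, so $\gamma\Delta A_t\le r_{t-1}-r_t$. The $k$-Lipschitz map $w\mapsto s_{t-1}+\rho(w-s_{t-1};r_{t-1})$ sends $a_{t-1}$ to $x_{t-1}$ and $a_t$ to $y_t$. Hence $\|y_t-x_{t-1}\|\le k\|\Delta a_t\|$. Combining this with (1) and (2),
$$\Delta M_t\le\Delta S_t+(k+\gamma)\Delta A_t=\Delta S_t+c\gamma\Delta A_t\le\Delta S_t+c\,(r_{t-1}-r_t).\qquad\blacksquare$$

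### A.3 Parameter selection

Taking $\gamma=\delta=\epsilon/4$ gives
$$R=5+\frac{4(\mu+k+1)}{\epsilon}+\frac{16k}{\epsilon^2}\le5+\frac{24}{\epsilon}+\frac{32}{\epsilon^2},$$
and the optimal choice does at least as well. The consistency and robustness statements follow as in Section 2.1. This completes the proof of Theorem 3.

## Appendix B. Proof of Proposition 4

**Competitiveness with respect to Adv.** In a hedging round, let $p=s_{t-1}+\lambda_t(a_{t-1}-s_{t-1})$. Then
$$\begin{aligned}
\|p-x_{t-1}\|&\le\gamma\Delta A_t,\\
\|x_t-p\|&\le\lambda_t\|\Delta a_t\|+(1-\lambda_t)\|\Delta s_t\|,\\
q_t=(1-\lambda_t)d_t&\le\|p-a_{t-1}\|+(1-\lambda_t)\bigl(\|\Delta a_t\|+\|\Delta s_t\|\bigr).
\end{aligned}$$
Add these and use $\|p-a_{t-1}\|\le q_{t-1}+\gamma\Delta A_t$. The result is the final bound in (4), with $1$ in place of $\mu$. The induction for (3) now gives $M_t\le(1+\epsilon)A_t$ for every $t$.

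**Competitiveness with respect to Rob.** Among the times $0,\dots,T$, let $m$ be the last with $S_m\ge\delta A_m$, and let $n\ge m$ be the last with $\lambda_n>0$. From time $m$ to time $n$ the weights are nonincreasing, and hence positive. So for $m<t\le n$,
$$\gamma\Delta A_t=(\lambda_{t-1}-\lambda_t)d_{t-1}\le(\lambda_{t-1}-\lambda_t)(A_{t-1}+S_T).$$
Thus $A_t+S_T\le e^{(\lambda_{t-1}-\lambda_t)/\gamma}(A_{t-1}+S_T)$. Iterating this inequality,
$$A_n+S_T\le e^{1/\gamma}(A_m+S_T)\le e^{1/\gamma}(1+1/\delta)S_T.$$
After time $n$ the rule follows Rob. Since $d_n\le A_n+S_n$, we conclude that
$$M_T\le M_n+d_n+S_T-S_n\le(2+\epsilon)(A_n+S_T)\le(2+\epsilon)(1+1/\delta)e^{1/\gamma}S_T.\qquad\blacksquare$$
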